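# An assumption-free error bound and two-sample test for adjacency spectral embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Athreya, Sussman, Lyzinski and Priebe compare two graphs through the Procrustes distance between their $d$-dimensional spectral embeddings. They scale this distance by $\sqrt{d\Delta/g}$, where $\Delta$ is the observed maximum degree and $g$ the observed eigengap. Their justification needs rank exactly $d$, well-separated eigenvalues and growing degrees. We show that none of these is needed. For every random graph with independent edges and every $d$, a universal multiple of $\log^{1/4}(1/\alpha)\sqrt{d\Delta/g}$ is a $1-\alpha$ confidence radius for the population embedding. The exponent $1/4$ is sharp, and the statement becomes false if the true eigengap replaces the observed one. The original constant $1$ is recovered under a condition that can be read from the data. The main tool is an inequality, free of rank and dimension, for eigengaps far below the noise level: sampling widens a gap between squared singular values by at most $O(\Delta)$. It also yields a smaller radius, which we show to be of optimal order.

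*Keywords:* adjacency spectral embedding, eigengap, model misspecification, two-sample hypothesis testing

## 1 Introduction

Spectral inference on a network usually begins by choosing an embedding dimension $d$ from a scree plot. The supporting theory then assumes that the edge probability matrix $P$ has rank $d$ and a large eigengap. In applications the rank is rarely small, and the gap at the chosen dimension is often a tiny fraction of the eigenvalue.

The two-sample test of Tang et al. (2017) has an unusual feature. Its normalization

$$r(A)=\sqrt{\frac{d\,\Delta}{\sigma_d(A)-\sigma_{d+1}(A)}}$$

uses only the singular values and maximum degree $\Delta$ of the observed adjacency matrix $A$, and it grows when the observed gap closes. It was introduced as a plug-in estimate of a population constant. We ask whether it does more. *Does $r(A)$ bound the error of the embedding when nothing is assumed about $P$?*

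Standard perturbation theory suggests that it does not. Write $E=A-P$ and let $g$ be the gap. Even if $\|E\|$ is of order $\sqrt\Delta$, the Davis–Kahan theorem gives at best a squared error of order $d\,\sigma_d(A)\min(1,\Delta/g^2)$. This can exceed $r(A)^2$ by a factor $\sqrt\Delta$. For $r(A)$ to be valid, a large *constant* gap must already stabilize the leading eigenvectors of a dense graph, although the noise has norm of order $\sqrt n$. Weyl's inequality cannot even show that such a gap is present in $P$.

The answer is nevertheless yes. We prove that an observed gap is inherited from $P$ once it is large compared with $\Delta/\sigma_d(A)$ (Theorem 2.1). We deduce error bounds for eigenspaces and embeddings that involve no rank, condition number or $\log n$ (Theorem 2.2). These show that $r(A)$ is a universal confidence radius (Theorem 2.3), and they make all three tests of Tang et al. valid in finite samples (Section 3). Section 4 shows that the bounds are sharp. The proofs of the theorems are in the appendix.

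### 1.1 Related Work

For random dot product graphs, Tang et al. (2017) found the limiting error of the embedding, and Xie and Xu (2023) constructed an efficient estimator. Tests of $P=Q$ for independent graphs are studied by Ghoshdastidar et al. (2020) and Jin et al. (2024), and tests of subspace equality by Brahma et al. (2026). Gokavarapu et al. (2026) obtain finite-sample confidence balls for eigenspaces from a bound on $\|E\|$ and the theorem of Davis and Kahan (1970). Such balls are informative only when the gap exceeds the noise norm.

The scale $\Delta/\sigma$ goes back to Füredi and Komlós (1981). The result closest to ours is that of O'Rourke, Vu and Wang (2018). For a low-rank signal with population gap $g_1$, they bound the angle between leading singular vectors by

$$\frac{C(\mathrm{rank})}{g_1}+\frac{\|E\|}{\sigma_1}+\frac{\|E\|^2}{\sigma_1g_1}.$$

They later removed the third term for i.i.d. Gaussian noise (O'Rourke et al., 2024). Tran and Vu (2024, 2025) replace the rank by the number of nearby eigenvalues, and Liu, Wang and Wang (2026) analyze the bias caused by heterogeneous variances. These bounds depend on the unknown spectrum of the signal. For graphs, Theorem 2.2 removes the rank term, replaces $\|E\|$ by $\sqrt\Delta$, and uses only observed quantities. Proposition 4.3 shows that the same bound fails with population quantities.

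Our proofs follow the spectrum along a martingale from $P$ to $A$. The idea comes from Dyson (1962), and was used for Gaussian perturbation bounds by Allez and Bouchaud (2014) and Mangoubi and Vishnoi (2022). Jump martingales on the cube appear in Eldan and Gross (2022). The new ingredients here are stopping-time and last-exit arguments that certify a gap from its terminal value, together with drift bounds that do not count eigenvalues.

## 2 Setting

### 2.1 Random graphs with independent edges

Let $P$ be any symmetric matrix in $[0,1]^{n\times n}$. We write $A\sim\mathrm{Bernoulli}(P)$ if $A$ is symmetric, has zero diagonal, and has independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. For a matrix $M$, let $\delta(M)$ be its largest row sum and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ its singular values, padded with zeros.

Let $(\lambda_k,u_k)$ and $(\hat\lambda_k,\hat u_k)$ be orthonormal eigenpairs of $P$ and $A$, ordered so that $\sigma_k=|\lambda_k|$ and $\hat\sigma_k=|\hat\lambda_k|$ are nonincreasing. Ties are broken in any fixed way.

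**Definition 1.** Fix $1\le d<n$. Put $U=[u_1|\cdots|u_d]$ and $S=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$, and define $\hat U,\hat S$ likewise. The *population embedding* is $X=US^{1/2}$, and the *adjacency spectral embedding* is $\hat X=\hat U\hat S^{1/2}$. Distances are measured by

$$\rho(X,Y)=\min_{W\in\mathcal O(d)}\|X-YW\|_F .$$

For a random dot product graph of rank $d$, $X$ is the matrix of latent positions up to rotation. Our bounds use the observable quantities

$$\Delta=\delta(A),\qquad g=\hat\sigma_d-\hat\sigma_{d+1},\qquad G=\hat\sigma_d^2-\hat\sigma_{d+1}^2,\qquad \kappa(A)=G/\Delta,\qquad r(A)=\sqrt{d\Delta/g}.$$

If $g=0$ we set $\kappa=0$ and $r=\infty$. In the notation of Tang et al., $r(A)=\sqrt{d\gamma_2^{-1}(A)}$. Note that

$$g\le\hat\sigma_d\le\Delta,\qquad g\hat\sigma_d\le G\le 2g\hat\sigma_d. \tag{2.1}$$

The letters $C,c,C_0,C_1,\dots$ denote positive universal constants. The unnumbered ones may change from line to line.

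### 2.2 Hypothesis testing

Let $A\sim\mathrm{Bernoulli}(P)$ and $B\sim\mathrm{Bernoulli}(Q)$ have any joint distribution, and let $X,Y$ be their population embeddings. We consider three null hypotheses:

- (a) *Equality:* $\rho(X,Y)=0$.
- (b) *Scaling:* $\rho(X,aY)=0$ for some $a>0$.
- (c) *Diagonal transformation:* $\rho(X,DY)=0$ for some positive diagonal $D$.

For random dot product graphs of rank $d$ these are the hypotheses of Tang et al. In general they leave the remaining spectra of $P$ and $Q$ unrestricted.

### 2.3 Error bounds for the adjacency spectral embedding

The next three theorems hold for all $n$, $d$, $P$ and $t\ge1$. Throughout,

$$b=t(\Delta+t).$$

**Theorem 2.1.** *With probability at least $1-Ce^{-t^2}$, either $G\le C_0b$, or*

$$\sigma_d^2\ge\hat\sigma_d^2-C_0b\qquad\text{and}\qquad \sigma_{d+1}^2\le\hat\sigma_{d+1}^2+C_0b .$$

*In both cases $\sigma_d^2-\sigma_{d+1}^2\ge G-2C_0b$.*

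So a drop much larger than $\Delta$ in the plot of squared singular values is also present in $P$, at the same index and height.

**Theorem 2.2.** *Put $\bar\sigma=\hat\sigma_d+\sqrt b$ and $\omega=b/\bar\sigma^2+\min(1,b/G)^2$. With probability at least $1-Ce^{-t^2}$,*

$$\|\sin\Theta(\hat U,U)\|_F^2\le Cd\,\omega\qquad\text{and}\qquad\rho(\hat X,X)^2\le Cd\,\bar\sigma\,\omega .$$

For fixed $t$ and $\kappa(A)\ge1$, the second bound reads

$$\rho(\hat X,X)^2\lesssim d\Big(\frac{\Delta}{\hat\sigma_d}+\frac{\hat\sigma_d\,\Delta^2}{G^2}\Big). \tag{2.2}$$

For fixed $d$, the eigenspace is accurate whenever $\kappa(A)$ is large. If $\hat\sigma_d$ is of order $\Delta$, this asks only that $g\to\infty$, however slowly.

**Theorem 2.3.** *With probability at least $1-Ce^{-t^2}$, both of the following hold.*

1. $\rho(\hat X,X)\le C\sqrt t\;r(A)$.
2. *If $\kappa(A)\ge C_1dt^3$, then* $\rho(\hat X,X)\le\big(1+C\sqrt{dt^3/\kappa(A)}\big)\,r(A)$.

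*Remark.* The leading constant $1$ in part 2 cannot be lowered. Take an Erdős–Rényi graph with edge probability $n^{-1/2}$ and $d=1$. Then $r(A)\to1$, and $\rho(\hat X,X)\to1$ by Theorem 2.1 of Tang et al.

## 3 Main results

### 3.1 Equality case

The statistic of Tang et al. for hypothesis (a) is

$$T=\frac{\rho(\hat X,\hat Y)}{r(A)+r(B)}.$$

A statistic with an infinite denominator is taken to be zero.

**Theorem 3.1.** *There is a universal $C$ with the following property. Let $0<\alpha\le1/2$, $0<\varepsilon\le1$ and $c_\alpha=C\log^{1/4}(1/\alpha)$. Reject hypothesis (a) if either*

- *$T>c_\alpha$, or*
- *$T>1+\varepsilon$ and $\min\{\kappa(A),\kappa(B)\}\ge Cd\,\varepsilon^{-2}\log^{3/2}(1/\alpha)$.*

*This test has level at most $\alpha$ for all $n,d,P,Q$ and every joint law of $(A,B)$. Under any alternative, the probability that it fails to reject while $\rho(X,Y)>2c_\alpha\{r(A)+r(B)\}$ is at most $\alpha$.*

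*Remark.* Suppose that $\delta(P),\delta(Q)\gg\log n$ and that the population gaps at $d$ are of order $\delta(P)$ and $\delta(Q)$. Then $r(A)$ and $r(B)$ are $O_{\mathbb P}(\sqrt d)$, by Weyl's inequality and Oliveira (2009). The test therefore remains consistent against all the alternatives in Theorem 3.1 of Tang et al.

*Remark.* Replacing $t^2$ by $t^2+2\log d$ makes Theorems 2.1–2.3 hold for all $d$ simultaneously. Hence $P=Q$ can be tested at any data-dependent dimension $\hat d$, with critical value $C\log^{1/4}(\hat d/\alpha)$.

### 3.2 Scaling and diagonal transformation cases

Let $\mathcal P(Z)$ be the matrix $Z$ with its nonzero rows scaled to unit length, and let $\mu(Z)$ be the smallest row norm of $Z$. The statistics of Tang et al. for (b) and (c) are

$$T_{\rm sc}=\frac{\rho\big(\hat X/\|\hat X\|_F,\ \hat Y/\|\hat Y\|_F\big)}{2r(A)/\|\hat X\|_F+2r(B)/\|\hat Y\|_F},\qquad T_{\rm diag}=\frac{\rho\big(\mathcal P(\hat X),\mathcal P(\hat Y)\big)}{2r(A)/\mu(\hat X)+2r(B)/\mu(\hat Y)} .$$

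**Theorem 3.2.** *The level guarantee of Theorem 3.1 holds for $T_{\rm sc}$ under (b), and for $T_{\rm diag}$ under (c).*

## 4 Examples

### 4.1 The critical value

**Proposition 4.1.** *For small $\alpha$, any critical value for $T$ that has level $\alpha$ for all $P=Q$ is at least $c\log^{1/4}(1/\alpha)$. This holds even for independent random dot product graphs of rank $d=1$.*

*Proof.* Let $m\ge3$. Let $P=Q$ equal $1/2$ on a $2m\times2m$ principal block and $0$ elsewhere. With probability at least $2^{-4m^2}$, $A$ is exactly the clique on the first $m$ vertices of the block and $B$ is the clique on the other $m$. Then $\rho(\hat X,\hat Y)^2=2(m-1)$ and $r(A)^2=r(B)^2=(m-1)/(m-2)$. So $T=\sqrt{(m-2)/2}$. Take the largest $m$ with $2^{-4m^2}>\alpha$. ∎

### 4.2 The radius

**Proposition 4.2.** *Let $d,h,m,\ell$ be positive integers with $4h\le m\le\ell\le mh/4$ and $\ell\ge8\log(20dm)$. There is a $P$ for which, with probability at least $0.9$,*

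$$\Delta\asymp\ell,\qquad\hat\sigma_d\asymp m,\qquad g\asymp h,\qquad \rho(\hat X,X)^2\ge cd\Big(\frac{\Delta}{\hat\sigma_d}+\frac{\hat\sigma_d\Delta^2}{G^2}\Big).$$

*Moreover, consider any confidence set for $X$, modulo rotation, with coverage $0.9$ for every probability matrix. Under this $P$, its squared diameter satisfies the same lower bound with probability at least $0.7$.*

Up to constants, the chain of inequalities on $h,m,\ell$ says only that (2.1) holds and $\kappa\gtrsim1$. So (2.2) is optimal at all these scales, and no other centering improves it.

*Proof.* First let $d=1$. Let $F$ consist of two $m$-cliques $V_1,V_2$ joined by an $h$-regular bipartite graph. Its leading eigenvalues are $a_1=m-1+h$ and $a_2=m-1-h\ge m/2$, with eigenvectors

$$u=(\mathbf 1,\mathbf 1)/\sqrt{2m},\qquad v=(\mathbf 1,-\mathbf 1)/\sqrt{2m}.$$

The other eigenvalues have modulus at most $h+1\le a_2$.

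Let $P$ agree with $F$ on $V_1\cup V_2$. Give each vertex of $V_1$ its own $N$ potential leaves, each attached with probability $\ell/N$. These entries form a matrix of norm $\ell/\sqrt N$, so $\|u_1-u\|\to0$ as $N\to\infty$, up to sign. By Chernoff's bound, all leaf counts $L_i$ lie in $[\ell/2,2\ell]$ except with probability $2me^{-\ell/8}$. Work on this event, where $\Delta\asymp\ell$. Put $L=\mathrm{diag}(L_i)$, extended by zero on $V_2$.

For $x>0$, taking a Schur complement shows that $\pm A$ has as many eigenvalues above $x$ as $\pm F+L/x$. Together with interlacing, this gives

$$a_k\le\hat\sigma_k\le a_k+2\ell/a_k\le a_k+h\qquad(k=1,2).$$

Hence $\lambda:=\hat\sigma_1\asymp m$ and $h\le g\le\lambda-a_2\le3h$.

Let $y\ge0$ be the restriction of the Perron vector $\hat u_1$ to $V_1\cup V_2$, so that $(F+L/\lambda)y=\lambda y$. Put $\cos\theta=\langle u,y\rangle$ and

$$\beta=\sum_{i\in V_1}\frac{y_i}{\sqrt{2m}}=\frac{\cos\theta+\langle v,y\rangle}{2}.$$

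Pairing the eigenvalue equation with $v$ gives $(\lambda-a_2)\langle v,y\rangle\ge\ell\beta/(2\lambda)\ge0$. In particular $\beta\ge\frac12\cos\theta$. The leaves carry squared mass $\sum_iL_iy_i^2/\lambda^2\ge\ell\beta^2/\lambda^2$. Therefore

$$\sin^2\theta\ge c\Big(\frac{\ell}{m^2}+\frac{\ell^2}{m^2h^2}\Big)\cos^2\theta .$$

The bracket is at most $1$, so the factor $\cos^2\theta$ can be dropped after decreasing $c$. Since $\rho(\hat X,X)\ge\|(I-UU^\top)\hat X\|_F$, the lower bound follows for large $N$. For general $d$, take $d$ disjoint copies. The failure probability is at most $2dme^{-\ell/8}\le0.1$.

Finally, every adjacency matrix is itself a probability matrix, which generates itself with certainty. So, given $A$, the confidence set contains $\hat X$ with probability at least $0.9$. It thus contains both $\hat X$ and $X$ with probability at least $0.8$. ∎

### 4.3 The true eigengap cannot be used

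**Proposition 4.3.** *Let $d=1$ and $r(P)=\sqrt{\delta(P)/(\sigma_1-\sigma_2)}$. There is a sequence of matrices $P$ with $\delta(P)\asymp\sqrt n$ and $(\sigma_1^2-\sigma_2^2)/\delta(P)\to\infty$ such that, with probability tending to one, $\hat u_1\perp u_1$ and*

$$\rho(\hat X,X)\ge c(\log n)^{1/4}\,r(P).$$

*Proof.* Let $m$ be even and $h=\lfloor\frac12\sqrt{\log m}\rfloor$. Take $m$ disjoint copies of $G(m,1/2)$ and one clique on $m/2+h$ vertices, with zero diagonal. Then $u_1$ is supported on the clique, $\sigma_1-\sigma_2=h-\frac12$, and $r(P)^2\asymp m/h$.

By binomial moderate deviations, each random block has average degree above $m/2+h$ with probability $m^{-1/4+o(1)}$. So some block does, with probability tending to one. Then $\hat u_1$ vanishes on the clique and $\rho(\hat X,X)^2\ge m$. ∎

The same construction shows why Theorem 2.1 needs two cases. Without the clique, $\hat\sigma_1^2-\sigma_1^2\ge c\Delta\sqrt{\log n}$ with probability tending to one.

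## 5 Discussion

The normalization $r(A)$ was designed to estimate $r(P)$, but it is valid in situations where $r(P)$ is not. In Proposition 4.3, rare fluctuations push the wrong eigenvalues to the top of the spectrum. Theorem 2.1 says that such fluctuations also close the observed gap, so the data reveal the failure.

We have not optimized the universal constants, and the values implicit in the proofs are too large for direct use on small graphs. We also do not know whether the factor $d$ is needed in the condition of Theorem 2.3(2). Independence of the edges within each graph is used throughout.

## Appendix A. Additional lemmas and proofs

Call an event *likely* if it has probability at least $1-Ce^{-t^2}$. Eigenvectors are always chosen as Borel functions of the matrix. We use two different constructions of $A$, but each conclusion drawn from them is an event about $A$ alone.

### Established bounds

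**Talagrand's inequality** (Boucheron et al., 2013, Theorem 7.12). Let $f$ be an $L$-Lipschitz function of independent $[0,1]$-valued variables, with convex sublevel sets. Then

$$\mathbb P(|f-\operatorname{med}f|>Lx)\le4e^{-x^2/4}.$$

Consequently $|\mathbb Ef-\operatorname{med}f|\le CL$, and $\|f\|_{L^q}\le\|f\|_{L^2}+CL\sqrt q$ for $q\ge2$.

**Freedman's inequality** (van de Geer, 1995, Lemma 2.1). Let $Z$ be a martingale on $[0,1]$ with $Z(0)=0$, jumps at most $a$ in modulus, and predictable variation at most $v$. Then

$$\mathbb P(\sup|Z|\ge x)\le2\exp\{-x^2/(2v+2ax)\}.$$

**Weyl's and Mirsky's inequalities** (Bhatia, 1997). For matrices of the same size,

$$\sigma_{i+j-1}(M+H)\le\sigma_i(M)+\sigma_j(H),\qquad\sum_k\{\sigma_k(M+H)-\sigma_k(M)\}^2\le\|H\|_F^2 .$$

### Additional lemmas

For a pair $e=\{i,j\}$ with $i\neq j$, let $H_e$ be the adjacency matrix of that single edge. Let $P_0=\mathbb EA$, which is $P$ with its diagonal removed. For symmetric $M\in[0,1]^{n\times n}$ and any matrix $V$ with $n$ rows,

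$$\|MH_eV\|_F^2\le2\delta(M)\|H_eV\|_F^2,\qquad\sum_eP_e\|H_eV\|_F^2\le\delta(P)\|V\|_F^2. \tag{A.1}$$

The first inequality holds because $H_eV$ has at most two nonzero rows and each column of $M$ has squared norm at most $\delta(M)$. The second holds because $\|H_eV\|_F^2=\|V_i\|^2+\|V_j\|^2$.

**Lemma A.1.** *Let $V$ be a fixed $n\times k$ matrix with orthonormal columns. It is likely that*

$$\sqrt{\delta(P)}\le\sqrt\Delta+Ct,\qquad\|EV\|_F\le\sqrt k\,(\sqrt\Delta+Ct),\qquad\|AEV\|_F\le C\sqrt k\,b .$$

**Lemma A.2.** *Fix $\theta>0$. The following implication is likely: if $A^2$ has no eigenvalue within $Cb$ of $\theta$, then $A^2$ and $P^2$ have the same number of eigenvalues above $\theta$.*

Write $G(M)=\sigma_d(M)^2-\sigma_{d+1}(M)^2$.

**Lemma A.3.** *Let $M\in[0,1]^{n\times n}$ be symmetric, with $\delta(M)\le\Gamma$ and $G(M)\ge16\Gamma$ for some $\Gamma\ge1$. Let $(\lambda,u)$ and $(\lambda',u')$ be its $d$th and $(d+1)$st eigenpairs. If $H=hH_e$ with $|h|\le1$, then*

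$$\sigma_d(M+H)^2\le\lambda^2+2\lambda\,u^\top Hu+C_2\|Hu\|^2,$$

$$\sigma_{d+1}(M+H)^2\ge\lambda'^2+2\lambda'\,u'^\top Hu'-C_2\|Hu'\|^2 .$$

For $\tau>0$, let $\phi=\phi_\tau$ be the even convex function with $\phi(0)=0$ and $\phi'(x)=\min\{1,(x/\tau-1)_+\}$ for $x\ge0$. It vanishes on $[-\tau,\tau]$ and satisfies $\phi(x)\ge|x|-2\tau$. Define the Bregman divergence

$$\mathcal B_\tau(M',M)=\operatorname{tr}\{\phi(M')-\phi(M)-\phi'(M)(M'-M)\}.$$

If $(x_l',v_l')$ and $(x_k,v_k)$ are the eigenpairs of $M'$ and $M$, then

$$\mathcal B_\tau(M',M)=\sum_{l,k}\langle v_l',v_k\rangle^2\{\phi(x_l')-\phi(x_k)-\phi'(x_k)(x_l'-x_k)\}, \tag{A.2}$$

and every term is nonnegative. The next lemma is what removes the condition number from Theorem 2.2.

**Lemma A.4.** *It is likely that some $\tau\in[\bar\sigma,C\bar\sigma]$ satisfies $\sigma_{4d}\le\tau$ and $\mathcal B_\tau(A,P)\le Cdb/\tau$.*

**An interpolating martingale.** For each pair $e$, put $q_e=\min(P_e,1-P_e)$ and draw an independent uniform variable $\zeta_e\in[0,1]$. For $0\le s\le1$ define $N_e(s)=\mathbf 1\{\zeta_e\le sq_e\}$ and

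$$\pi_e(s)=N_e(s)+\{1-N_e(s)\}\frac{(1-s)q_e}{1-sq_e}.$$

This is the conditional probability that $N_e(1)=1$, given the counting processes up to time $s$. Set $M_e(s)=\pi_e(s)$ if $P_e\le1/2$, and $M_e(s)=1-\pi_e(s)$ otherwise. The symmetric matrix $M(s)$, with zero diagonal, is a martingale from $M(0)=P_0$ to $M(1)=A\sim\mathrm{Bernoulli}(P)$. It has three properties.

- **(M1)** $dM=\sum_eh_eH_e\,(dN_e-\nu_e\,ds)$, where $h_e$ is predictable, $|h_e|\le1$, and the intensity of $N_e$ is $\nu_e=\{1-N_e(s-)\}q_e/(1-sq_e)\le2P_e$. Almost surely no two pairs jump together.
- **(M2)** $M_e(s)\le A_e+2P_e$. Hence $\delta(M(s))\le\Delta+2\delta(P)$ for all $s$.
- **(M3)** Given the past at a stopping time $\eta\le1$, the $A_e$ are independent, with means $M_e(\eta)$ and variances at most $P_e$.

The first follows by differentiation. The other two use that $\pi_e\le q_e$ until $N_e$ jumps and $\pi_e=1$ afterwards.

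### Proofs of main results

**Proof of Lemma A.1.** The first bound is Chernoff's lower tail for the degree of a vertex with largest row sum in $P$. It gives $\delta(P)\le Cb$. Hoeffding's inequality for $v^\top Av$, where $v$ is the Perron vector of $P_0$, shows that $\|P_0\|\le\|A\|+t\le\Delta+t$ is likely.

Put $\xi_e=A_e-P_e$. For a set $I$ of pairs let $E_I=\sum_{e\in I}\xi_eH_e$, and let $E_0=A-P_0$. For a fixed matrix $R$, the function $\|E_IR\|_F$ is convex and $\sqrt2\|R\|$-Lipschitz in the edges. Its second moment is at most $\delta(P)\|R\|_F^2$, by (A.1). Since $\|E-E_0\|\le1$, Talagrand's inequality gives the second bound. It also gives

$$\big\|\,\|E_IR\|_F\big\|_{L^q}\le\big(\sqrt{\delta(P)}+C\sqrt q\big)\|R\|_F. \tag{A.3}$$

For the third bound, write

$$AE=A(E-E_0)+P_0E_0+\sum_e\xi_e^2H_e^2+\sum_{e\ne f}\xi_e\xi_fH_eH_f .$$

The first matrix has norm at most $\Delta$. The third is diagonal, with norm at most $\Delta+\delta(P)$.

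The function $\|P_0E_0V\|_F$ is convex and $\sqrt2\|P_0\|$-Lipschitz. Its second moment is at most $2k\delta(P)^2$, by (A.1). It is therefore likely at most $\sqrt{2k}\,\delta(P)+Ct\|P_0\|\le C\sqrt k\,b$.

For the last sum we use the usual decoupling (Vershynin, 2018, §6.1). The sum equals four times the average of $E_IE_{I^c}$ over all sets $I$. The two factors are independent, so two applications of (A.3) give

$$\Big\|\,\big\|\textstyle\sum_{e\ne f}\xi_e\xi_fH_eH_fV\big\|_F\Big\|_{L^q}\le4\sqrt k\big(\sqrt{\delta(P)}+C\sqrt q\big)^2 .$$

Markov's inequality with $q=2t^2$ completes the proof. ∎

**Proof of Lemma A.2.** We join $P$ to $A$ by a continuous path. First shrink the diagonal of $P$ linearly to zero. Then let the entries above the diagonal move as independent Brownian motions absorbed at $0$ and $1$. After a finite time the path stops at a matrix $A\sim\mathrm{Bernoulli}(P)$.

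If the two eigenvalue counts differ, then by continuity the path visits a matrix whose square has eigenvalue $\theta$. Condition on the path up to the first such matrix $P'$, and let $P'u=\lambda u$ with $\|u\|=1$ and $\lambda^2=\theta$. By the strong Markov property, $A\sim\mathrm{Bernoulli}(P')$ conditionally.

Now take absolute values in the identity $x^2-\lambda^2=2x(x-\lambda)-(x-\lambda)^2$, and average over $x=\hat\lambda_l$ with weights $\langle\hat u_l,u\rangle^2$. Cauchy–Schwarz gives

$$\min_l|\hat\sigma_l^2-\theta|\le2\|A(A-P')u\|+\|(A-P')u\|^2 .$$

By Lemma A.1 applied to $P'$, the right side is at most $Cb$ with conditional probability at least $1-Ce^{-t^2}$. ∎

**Proof of Lemma A.3.** Put $K=(M+H)^2-M^2$. By (A.1),

$$\|K\|\le2\sqrt{2\Gamma}+1\le4\Gamma. \tag{A.4}$$

Let $(x_l,v_l)$ be the eigenpairs of $M$, and let $\mathcal V=\operatorname{span}(v_l:l>d)$. On $\mathcal V$, the matrix $R=\lambda^2I-M^2$ satisfies $R\succeq G(M)I\succeq4\|K\|I$. For a unit vector $x=au+y$ with $y\in\mathcal V$,

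$$\begin{aligned}x^\top(M^2+K)x&\le\lambda^2-y^\top Ry+u^\top Ku+2|y^\top Ku|+2\|K\|\|y\|^2\\&\le\lambda^2+u^\top Ku+2|y^\top Ku|-\tfrac12y^\top Ry .\end{aligned}$$

Maximizing over $y$ and using the Courant–Fischer theorem gives

$$\sigma_d(M+H)^2\le\lambda^2+u^\top Ku+2\sum_{l>d}\frac{\langle v_l,Ku\rangle^2}{\lambda^2-x_l^2}. \tag{A.5}$$

Here $u^\top Ku=2\lambda u^\top Hu+\|Hu\|^2$ and $\langle v_l,Ku\rangle=(x_l+\lambda)\langle v_l,Hu\rangle+\langle v_l,H^2u\rangle$. Also

$$(x_l+\lambda)^2\le2|\lambda^2-x_l^2|+4x_l^2 .$$

So the sum in (A.5) is at most

$$4\|Hu\|^2+\frac{8\|MHu\|^2+2\|H^2u\|^2}{G(M)}\le C\|Hu\|^2,$$

again by (A.1). The second inequality is proved in the same way. One minimizes over $\operatorname{span}(v_l:l\le d+1)$, with $\mathcal V=\operatorname{span}(v_l:l\le d)$ and $R=M^2-\lambda'^2I$. ∎

**Proof of Lemma A.4.** *Step 1: deterministic bounds.* By (A.2),

$$0\le\mathcal B_\tau(M+H,M)\le\|H\|_F^2/(2\tau).$$

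Put $f(M)=\mathcal B_\tau(M,P)$. Then

$$f(M+H)=f(M)+\langle\nabla f(M),H\rangle+\mathcal B_\tau(M+H,M),\qquad\nabla f(M)=\phi'(M)-\phi'(P),$$

so $f$ is convex and continuously differentiable. Taking $H=-\tau\nabla f(M)$ and using $f\ge0$ gives $\|\nabla f\|_F^2\le2f/\tau$. Hence $\sqrt{\tau f(A)}$ is $1$-Lipschitz in the edges and has convex sublevel sets.

Next let $\tau\ge4$ and $\|H\|\le1$, and let $\Pi$ be the spectral projection of $M$ for $\{|x|>\tau-1\}$. Put $H'=(I-\Pi)H(I-\Pi)$. Adding $H'$ to $M$ changes neither $\phi(M)$ nor $\phi'(M)$, and $\operatorname{tr}\phi'(M)H'=0$. Therefore

$$\mathcal B_\tau(M+H,M)=\mathcal B_\tau(M+H,M+H')\le\frac{\|H-H'\|_F^2}{2\tau}\le\frac{\|H\Pi\|_F^2}{\tau}. \tag{A.6}$$

*Step 2: a deterministic level.* Let $z$ be the expectation of $d^{-1}\sum_{d<k\le2d}\hat\sigma_k$. This average lies between $\hat\sigma_{2d}$ and $\hat\sigma_d$. It is the difference of two Ky Fan norms divided by $d$, each convex and $2$-Lipschitz in the edges. By Talagrand's inequality, $z\le\hat\sigma_d+Ct$ is likely, and $\mathbb P(\hat\sigma_{2d}>z+C_3)\le1/8$ for some $C_3$. Put

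$$\tau_0=2\big(z+C_3+2\sqrt{\delta(P)}+2\big).$$

By Lemma A.1, $\tau_0\le C\bar\sigma$ is likely.

*Step 3: few large eigenvalues along the path.* Fix $\tau\ge\tau_0$, and let $\eta$ be the first time that $\sigma_{4d}(M(s))\ge\tau/2$. On $\{\eta\le1\}$, let $V$ contain the leading $4d$ eigenvectors of $M(\eta)$. By (M3) and Markov's inequality, $\|(A-M(\eta))V\|_F^2\le8d\delta(P)$ with conditional probability at least $1/2$. In that case Weyl's inequality gives

$$\hat\sigma_{2d}\ge\sigma_{2d}(AV)\ge\tau/2-\sigma_{2d+1}\big((A-M(\eta))V\big)\ge\tau/2-2\sqrt{\delta(P)}>z+C_3 .$$

Hence $\mathbb P(\eta\le1)\le1/4$. In particular $\sigma_{4d}(P_0)<\tau/2$, and so $\sigma_{4d}\le\tau-1$.

*Step 4: the divergence.* By (A.6), $f(P_0)\le4d/\tau$. By (M1), (A.6) and (A.1), the drift of $f(M(s))$ before time $\eta$ is

$$\sum_e\nu_e\,\mathcal B_\tau(M+h_eH_e,M)\le8d\delta(P)/\tau .$$

Thus $\mathbb Ef(M(\eta\wedge1))\le8d(\delta(P)+1)/\tau$. Combining Markov's inequality with Step 3, we get $\tau f(A)\le32d(\delta(P)+1)$ with probability at least $1/2$.

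Now apply Talagrand's inequality at each level $\tau_j=2^j\tau_0$ and take a union bound. It is likely that

$$\tau_j\,\mathcal B_{\tau_j}(A,P)\le C\{d(\delta(P)+1)+t^2+j\}\qquad\text{for all }j\ge0 .$$

Take the least $j$ with $\tau_j\ge\bar\sigma$. Then $\tau_j\le C\bar\sigma$ and $j\le\bar\sigma\le2b$. Since $\delta(P)\le Cb$ is likely, the lemma follows. ∎

**Proof of Theorem 2.1.** *The event $\Delta<t^2$.* Apply Lemma A.2, with $2t$ in place of $t$, to every integer $\theta\in[1,t^4]$. The total failure probability is at most $Ct^4e^{-4t^2}\le Ce^{-t^2}$. Since $\hat\sigma_d^2<t^4$, every integer $\theta$ in $(\hat\sigma_{d+1}^2+Cb,\ \hat\sigma_d^2-Cb)$ then satisfies $\sigma_{d+1}^2\le\theta<\sigma_d^2$. If $G>2Cb+2$, the smallest and largest such integers give the claim.

*The event $\Delta\ge t^2$.* We use the martingale $M(s)$. Fix $j\ge0$ and put $\Gamma=4^j(\delta(P)+t^2)$. Let $J(s)$ be the indicator that $\delta(M(s-))\le\Gamma$ and $G(M(s-))\ge16\Gamma$. With $(\lambda,u)$ the $d$th eigenpair of $M(s-)$, define the martingale

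$$Z(s)=\sum_e\int_0^sJ\,a_e\,(dN_e-\nu_e\,ds'),\qquad a_e=2\lambda h_e\,u^\top H_eu+C_2\|H_eu\|^2 .$$

Since $\lambda u^\top H_eu=u^\top MH_eu$, (A.1) gives $J|a_e|\le C\sqrt\Gamma\,\|H_eu\|$. So $Z$ has jumps at most $C\sqrt\Gamma$ and predictable variation at most $C\Gamma\delta(P)$. By Freedman's inequality, for a large enough constant,

$$\mathbb P(\sup|Z|>Ct\Gamma)\le2\exp\big\{-\min\big(t^2\Gamma/\delta(P),\ t\sqrt\Gamma\big)\big\}\le2e^{-2^jt^2}.$$

Suppose that $J=1$ throughout $(s_0,1]$. When $N_e$ jumps, $\sigma_d(M)^2$ increases by at most $a_e$, by Lemma A.3. Between jumps it is Lipschitz in $s$. The derivation of (A.5) applies to $K=M(s+\epsilon)^2-M(s)^2$ for small $\epsilon$, and bounds the upper right derivative by

$$2\lambda u^\top\dot Mu=-\sum_e2\lambda h_e\nu_e\,u^\top H_eu .$$

Adding the two contributions,

$$\begin{aligned}\hat\sigma_d^2-\sigma_d(M(s_0))^2&\le Z(1)-Z(s_0)+C_2\int_{s_0}^1\sum_e\nu_e\|H_eu\|^2\,ds\\&\le2\sup|Z|+2C_2\delta(P).\end{aligned}$$

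The second half of Lemma A.3 treats $-\sigma_{d+1}(M)^2$ in the same way. Summing the failure probabilities over $j$, the following is likely. For every $j$ and every $s_0$ such that $J=1$ on $(s_0,1]$,

$$\hat\sigma_d^2\le\sigma_d(M(s_0))^2+C_4t\Gamma,\qquad\hat\sigma_{d+1}^2\ge\sigma_{d+1}(M(s_0))^2-C_4t\Gamma. \tag{A.7}$$

This is a pathwise statement, so $s_0$ need not be a stopping time.

Choose the least $j$ with $\Gamma\ge\Delta+2\delta(P)$. By (M2), $\delta(M(s))\le\Gamma$ for all $s$. By Lemma A.1 and $\Delta\ge t^2$, we may assume that $t\Gamma\le Cb$.

Suppose that $G(M(s))<16\Gamma$ for some $s$, and let $s_0$ be the supremum of such times. By (A.4), one jump changes $G(M)$ by at most $8\Gamma$, so $G(M(s_0))\le24\Gamma$. Also $J=1$ on $(s_0,1]$. Then (A.7) gives $G\le24\Gamma+2C_4t\Gamma\le Cb$, which is the first alternative.

Otherwise (A.7) holds with $s_0=0$, so

$$\sigma_d(P_0)^2\ge\hat\sigma_d^2-Cb,\qquad\sigma_{d+1}(P_0)^2\le\hat\sigma_{d+1}^2+Cb .$$

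We may assume that $G>Cb$, and then both right sides lie in $[0,\Delta^2]$. Since $\|P-P_0\|\le1$, replacing $P_0$ by $P$ costs at most $2\Delta+1\le3b$. ∎

**Proof of Theorem 2.2.** Put $w_{lk}=\langle\hat u_l,u_k\rangle^2$ and

$$\vartheta=\|\sin\Theta(\hat U,U)\|_F^2=\sum_{k\le d<l}w_{lk}=\sum_{l\le d<k}w_{lk}.$$

Define

$$R_1=\sum_{k,l\le d}w_{lk}\big(\sqrt{\hat\sigma_l}-\sqrt{\sigma_k}\big)^2,\qquad R_2=\sum_{k\le d<l}w_{lk}\sigma_k,\qquad R_3=\sum_{l\le d<k}w_{lk}\hat\sigma_l .$$

Let $O=U^\top\hat U$ have polar decomposition $(OO^\top)^{1/2}W$. Then

$$\hat X-XW=(I-UU^\top)\hat X+U(O\hat S^{1/2}-S^{1/2}O)+US^{1/2}(O-W).$$

The first term has squared norm $R_3$ and is orthogonal to the other two. The second has squared norm $R_1$. The third has squared norm at most $\operatorname{tr}S(I-OO^\top)^2\le\min(1,\vartheta)R_2$. Hence

$$\rho(\hat X,X)^2\le R_3+2R_1+2\min(1,\vartheta)R_2. \tag{A.8}$$

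Let $V$ contain the leading $\min(4d,n)$ eigenvectors of $P$. We work on the events of Theorem 2.1, Lemma A.4, and Lemma A.1 for both $U$ and $V$, and we take $C_0\ge1$. Since $\langle\hat u_l,Eu_k\rangle=(\hat\lambda_l-\lambda_k)\langle\hat u_l,u_k\rangle$, Lemma A.1 gives

$$\sum_{k\le4d}\sum_lw_{lk}(\hat\sigma_l-\sigma_k)^2\le Cdb,\qquad\sum_{k\le d}\sum_lw_{lk}\,\hat\sigma_l^2(\hat\sigma_l-\sigma_k)^2\le Cdb^2. \tag{A.9}$$

Take $\tau$ from Lemma A.4. When $\sigma_k\le\tau$, the $(l,k)$ term in the expansion (A.2) of $\mathcal B_\tau(A,P)$ is $w_{lk}\phi(\hat\lambda_l)\ge w_{lk}(\hat\sigma_l-2\tau)$. Therefore

$$\sum_{l\le d<k,\ \sigma_k\le\tau}w_{lk}\hat\sigma_l\le Cdb/\bar\sigma+C\bar\sigma\vartheta. \tag{A.10}$$

*Case 1: $G\le2C_0b$.* Here $\omega\ge c$ and $\vartheta\le d$, so it is enough to show that each $R_i\le Cd\bar\sigma$. By Cauchy–Schwarz and (A.9),

$$\sum_{k\le4d}\sum_lw_{lk}|\hat\sigma_l-\sigma_k|\le Cd\sqrt b .$$

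This gives $R_1\le Cd\sqrt b$ and $R_2\le d\hat\sigma_d+Cd\sqrt b$. It also bounds the part of $R_3$ with $k\le4d$ by $\sum_{d<k\le4d}\sigma_k+Cd\sqrt b$. Mirsky's inequality for $PV$ and $AV$, together with $\sigma_k(AV)\le\hat\sigma_k$, gives

$$\sum_{d<k\le4d}\sigma_k\le3d\hat\sigma_d+Cd\sqrt b .$$

The part of $R_3$ with $k>4d$ is covered by (A.10).

*Case 2: $G>2C_0b$.* Now $\hat\sigma_d^2\ge b$, so $\hat\sigma_d\le\bar\sigma\le2\hat\sigma_d$. Theorem 2.1 gives

$$\sigma_{d+1}^2\le\tfrac12(\hat\sigma_d^2+\hat\sigma_{d+1}^2)\le\sigma_d^2. \tag{A.11}$$

Let $k\le d<l$. If $\hat\sigma_l\le\sigma_k/2$, then $(\sigma_k-\hat\sigma_l)^2\ge\hat\sigma_d^2/8$. Otherwise

$$\hat\sigma_l(\sigma_k-\hat\sigma_l)\ge(\sigma_k^2-\hat\sigma_l^2)/3\ge G/6 .$$

So (A.9) yields

$$\vartheta\le Cd\,(b/\hat\sigma_d^2+b^2/G^2)\le Cd\omega .$$

We then have

$$R_1\le\frac{Cdb^2}{\hat\sigma_d^3},\qquad R_2+R_3\le\frac{Cdb}{\hat\sigma_d}+C\hat\sigma_d\vartheta. \tag{A.12}$$

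For $R_1$, use (A.9) and $(\sqrt{\hat\sigma_l}-\sqrt{\sigma_k})^2\le\hat\sigma_l^2(\hat\sigma_l-\sigma_k)^2/\hat\sigma_d^3$ for $l\le d$. For $R_2$, use (A.9) and $\sigma_k\le2\hat\sigma_d+(\sigma_k-\hat\sigma_l)^2/\hat\sigma_d$ for $l>d$. For $R_3$, note that $\sigma_{d+1}\le\hat\sigma_d\le\tau$ by (A.11), so (A.10) covers the whole sum. Substituting (A.12) into (A.8) completes the proof. ∎

**Proof of Theorem 2.3.** We stay on the event of the preceding proof, and write $\rho=\rho(\hat X,X)$, $r=r(A)$ and $\kappa=\kappa(A)$. We may assume that $g>0$.

*Part 1.* By (2.1),

$$g\bar\sigma\omega\le\frac{gb}{\bar\sigma}+g\hat\sigma_d\,\frac bG+g\sqrt b\,\sqrt{\frac bG}\le3b .$$

If $t\le\Delta$, then $b\le2t\Delta$, and so $\rho^2\le Cdb/g\le Ct\,r^2$. If $t>\Delta$, then $\bar\sigma\le3t$, $\omega\le2$ and $r^2\ge d$, which gives the same conclusion.

*Part 2.* Put $\epsilon=\sqrt{dt^3/\kappa}\le C_1^{-1/2}$, with $C_1$ large. Since $\Delta\ge\kappa\ge t$, we have $b\le2t\Delta$, and Case 2 applies. Theorem 2.2 gives

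$$\rho^2/r^2\le C_5\,(tg/\hat\sigma_d+t^2/\kappa).$$

So $\rho\le r$ if $g\le\hat\sigma_d/(2C_5t)$. In the remaining case, $g^2\ge Gg/(2\hat\sigma_d)\ge\kappa\Delta/(4C_5t)$. This gives

$$db^2/g^2\le C\epsilon^2\Delta,\qquad\text{and hence}\qquad\|EU\|_F^2\le Cdb\le C\epsilon^2g^2\le g^2/64. \tag{A.13}$$

It follows that $\vartheta\le Cdb/\hat\sigma_d^2$ and $R_2\le Cdb/\hat\sigma_d$. With (A.12) and (A.13), we obtain

$$\hat\sigma_d(R_1+\vartheta R_2)\le Cd^2b^2/\hat\sigma_d^2\le C\epsilon^2d\Delta. \tag{A.14}$$

It remains to bound $R_3$ with the right constant. Put $\Pi=UU^\top$, $\Pi_\perp=I-\Pi$ and $A_\perp=\Pi_\perp A\Pi_\perp$. The matrix

$$A-(\Pi P+A_\perp)=\Pi E+\Pi_\perp E\Pi$$

has norm at most $g/4$. Therefore

$$\min(\sigma_d,\|A_\perp\|)\le\sigma_{d+1}(\Pi P+A_\perp)\le\hat\sigma_{d+1}+g/4 .$$

By (A.11), $\sigma_d\ge\hat\sigma_{d+1}+g/2$. So $\|A_\perp\|\le\hat\sigma_d-3g/4$.

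For $l\le d$, put $z_l=\Pi_\perp\hat u_l$ and $f_l=\Pi_\perp E\Pi\hat u_l$. Then $(\hat\lambda_lI-A_\perp)z_l=f_l$, and hence

$$\hat\lambda_lz_l=f_l+(\hat\lambda_lI-A_\perp)^{-1}A_\perp f_l .$$

Moreover $A_\perp EU=\Pi_\perp AEU-\Pi_\perp EU\,U^\top EU$, which has Frobenius norm at most $Cdb$ by Lemma A.1. Consequently

$$\sqrt{\hat\sigma_dR_3}\le\Big(\sum_{l\le d}\hat\sigma_l^2\|z_l\|^2\Big)^{1/2}\le\|EU\|_F+\frac{Cdb}{g}\le(1+C\epsilon)\sqrt{d\Delta}.$$

The last step uses Lemma A.1, (A.13) and $t/\sqrt\Delta\le\epsilon$. Combining this with (A.8) and (A.14),

$$\rho^2\le(1+C\epsilon)^2\,d\Delta/\hat\sigma_d\le(1+C\epsilon)^2r^2 .\qquad∎$$

**Proof of Theorems 3.1 and 3.2.** Apply Theorem 2.3 to each graph with $t^2=\log(2C/\alpha)\asymp\log(1/\alpha)$. By a union bound, both conclusions hold with probability at least $1-\alpha$, whatever the joint law. On this event,

$$\Lambda:=\max\{\rho(\hat X,X)/r(A),\ \rho(\hat Y,Y)/r(B)\}\le c_\alpha,$$

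and $\Lambda\le1+\varepsilon$ if the condition on $\kappa(A)$ and $\kappa(B)$ is met. The triangle inequality gives

$$\Big|\,T-\frac{\rho(X,Y)}{r(A)+r(B)}\Big|\le\Lambda,$$

which proves both assertions of Theorem 3.1.

For Theorem 3.2 we argue as Tang et al. do. For $x\ne0$, and with $0/0=0$,

$$\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\| .$$

Apply this to whole matrices under (b), and row by row under (c). In each case the normalized population embeddings agree up to rotation. Hence $T_{\rm sc}\le\Lambda$ under (b), and $T_{\rm diag}\le\Lambda$ under (c). ∎
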